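# A Price-Based Proof for Threshold Greedy Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the decentralised allocation of $r$ tasks to robots with monotone submodular objective functions. The main theorem of Li, Shin and Tsourdos states that their Decreasing Threshold Task Allocation algorithm (DTTA) and its lazy version (LDTTA) obtain a fraction $1/2-\epsilon$ of the optimum, with $O(\frac r\epsilon\ln\frac r\epsilon)$ function evaluations per robot. We give a short proof in which each task is priced at the last threshold it survives. The proof needs no matroid, no centralised surrogate algorithm and no sequence of exchanged solutions, and it carries no error term for stopping early. It yields the stronger bound $(1-\epsilon)/(2-\epsilon)$, which an example shows to be exact.

**Keywords:** multi-robot task allocation, submodular welfare, decreasing threshold, task prices.

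## 1 Introduction

A team of robots without a central planner has to divide its tasks by negotiation. When the objective functions are monotone and submodular, greedy allocation secures half of the optimal value [6, 10]. Repeatedly agreeing on the single best task–robot pair is costly, however. Li, Shin and Tsourdos [12] reduce this cost with the decreasing threshold of Badanidiyuru and Vondrák [1]. In their algorithm DTTA, all robots bid at once for tasks whose gains reach a common threshold. Their second algorithm, LDTTA, adds lazy evaluation in the style of Minoux [13].

The analysis in [12] adapts the method of Feldman, Harshaw and Karbasi [4]. It replaces the robots by a centralised algorithm on a matroid of task–robot pairs, and it modifies an optimal solution by one exchange for each selected pair. One lemma bounds the loss from the exchanges, and another bounds the value left below the last threshold. The resulting ratio is $(1-\epsilon)/(2-\epsilon^2)$.

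The closest other analyses have the same two stages. Kuhnle [9, Lemma 3] gives a compact proof for extendible systems, with the same ratio for matroids. Niu et al. [14] treat $k$-submodular functions with a lower cut-off. They obtain $(1-\epsilon)/(2-\epsilon)$ when a full basis is selected and $(1-\epsilon)/2$ otherwise. For approximately greedy choices without a cut-off, the constant $(1-\epsilon)/(2-\epsilon)$ already follows from Goundan and Schulz [8].

Prices offer another way to bound an optimum. If every task has a price at least as large as its remaining gain to any robot, the optimum exceeds the current value by at most the sum of the prices. This principle is implicit in the classical greedy analysis [6]. It also underlies the conditional equilibria of Fu, Kleinberg and Lavi [7] and their relaxations [5, 11].

This paper reads such prices directly from the thresholds and bounds their sum in one step, including the prices of unallocated tasks. The key observation is that a task allocated at the initial threshold $d$ does not suffer the usual loss of a factor $1-\epsilon$. It therefore has $\epsilon d$ to spare, which pays for all the unallocated tasks together. We have not seen this cancellation in earlier work. The prices replace the exchanges, and the cancellation removes the additive error carried in [9, 12, 14]. Simultaneous allocations never have to be ordered, and the optimal allocation enters only in the last display of the proof. The argument covers the whole theorem of [12], though not the more general constraints of [9, 14].

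Section 2 fixes the notation. Section 3 recalls the algorithms and proves the theorem. Section 4 shows that the constant cannot be improved, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal T$ be a set of $r\ge1$ tasks and $\mathcal A$ a finite non-empty set of robots. Robot $a$ has an objective function $f_a:2^{\mathcal T}\to\mathbb R_{\ge0}$ with $f_a(\emptyset)=0$.

**Definition 1 (Task allocation).** An *allocation* is a family $(X_a)_{a\in\mathcal A}$ of disjoint subsets of $\mathcal T$. Its value is $\sum_a f_a(X_a)$. The largest value of an allocation is denoted by $\mathrm{OPT}$.

**Definition 2 (Marginal gain).** The *gain* of task $j$ to robot $a$ holding $X$ is
$$\Delta f_a(j|X)=f_a(X\cup\{j\})-f_a(X).$$
It is zero when $j\in X$.

**Definition 3 (Monotone submodularity).** The function $f_a$ is *monotone and submodular* if
$$0\le\Delta f_a(j|Y)\le\Delta f_a(j|X)\qquad\text{for all }X\subseteq Y\subseteq\mathcal T,\ j\in\mathcal T.\tag{1}$$

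Every $f_a$ is assumed to satisfy (1). As in [12], computational complexity is measured in objective function evaluations. A robot knows the value of its current set, so computing a gain costs one evaluation.

## 3 Algorithms and Analysis

### 3.1 Algorithms

Fix $\epsilon\in(0,1)$. A task is *free* until it is allocated. A free task $j$ is *qualified* for robot $a$ if $\Delta f_a(j|\mathcal T_a)\ge\theta$, where $\mathcal T_a$ is the robot's current set and $\theta$ is the current threshold. Both algorithms of [12] run as follows.

**Algorithm 1** (DTTA and LDTTA)

1. Each robot sets $\mathcal T_a=\emptyset$. The robots agree on $d=\max_{a,j}f_a(\{j\})$.
2. For $\theta=d,\ (1-\epsilon)d,\ (1-\epsilon)^2d,\dots$, as long as $\theta\ge\epsilon d/r$, the following round is repeated until a round has no bids:
   - Each robot that has a qualified task bids for one such task. The bid is its gain for that task.
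   - Each task that receives a bid is added to the set of one of its highest bidders.
3. Each robot returns $\mathcal T_a$.

We assume $d>0$, since otherwise every $f_a$ vanishes and the robots can stop after step 1. Every round allocates a task or ends a threshold, so the algorithm terminates.

The two algorithms differ in how a robot looks for a qualified task.

- **DTTA** makes one pass through the free tasks for each threshold. It stops at a qualified task, bids for it, and resumes the pass in the next round.
- **LDTTA** stores the most recently computed gain of each free task. While the largest stored gain is at least $\theta$, it recomputes that gain. It stops and bids as soon as a recomputed gain is at least $\theta$.

Either search skips a free task only when a previously computed gain of that task is below the current threshold. By (1), neither search overlooks a qualified task. Appendix A explains two points at which the printed pseudocode of [12] has to be read together with its text.

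### 3.2 Analysis

From now on, $\mathcal T_a$ denotes the set returned by robot $a$, and $V=\sum_a f_a(\mathcal T_a)$. The following statement contains Theorem 1 of [12].

**Theorem 1.** *For monotone submodular objective functions and any tie-breaking, DTTA and LDTTA satisfy*
$$V\ \ge\ \frac{1-\epsilon}{2-\epsilon}\,\mathrm{OPT}\ \ge\ \Big(\frac12-\epsilon\Big)\mathrm{OPT}.$$
*Each robot makes at most $2r+\frac r\epsilon\ln\frac r\epsilon$ evaluations, so its computational complexity is $O(\frac r\epsilon\ln\frac r\epsilon)$.*

We begin with the complexity, which follows from the usual count for threshold methods [1, 2].

**Proof of the complexity bound.** Suppose a robot evaluates task $j$ at threshold $\theta$. If the gain is at least $\theta$, the robot bids, and $j$ is allocated to some robot in that round. Otherwise the robot skips $j$ until the threshold changes. Hence it makes at most $r$ evaluations per threshold, in addition to $r$ in step 1.

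The threshold $(1-\epsilon)^kd$ is used only if $\epsilon/r\le(1-\epsilon)^k\le e^{-\epsilon k}$. There are therefore at most $1+\frac1\epsilon\ln\frac r\epsilon$ thresholds. ∎

For the optimality bound, say that a task *survives* a threshold if it is still free when the rounds at that threshold end. Define the *price* of task $j$ by
$$p_j=\begin{cases}\text{the last threshold that }j\text{ survives},&\text{if there is one},\\ d,&\text{otherwise}.\end{cases}$$

**Lemma 1.** *$\Delta f_a(j|\mathcal T_a)\le p_j$ for every robot $a$ and every task $j$.*

**Proof.** All gains start at or below $d$, and by (1) they never increase. If $j$ survives the threshold $p_j$, it is free during a round at that threshold in which nobody bids. Its gain to every robot is then below $p_j$. ∎

**Lemma 2.** *$(1-\epsilon)\sum_{j\in\mathcal T}p_j\le V$.*

**Proof.** Let $g_j$ be the winning bid for $j$, with $g_j=0$ if $j$ is never allocated. A robot wins at most one task per round, so each win raises its value by exactly its bid. Thus $V=\sum_j g_j$. Consider the differences $g_j-(1-\epsilon)p_j$.

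- If $j$ is allocated at the first threshold, then $g_j=p_j=d$, and the difference is $\epsilon d$. There is such a task, by the definition of $d$.
- If $j$ is allocated at a later threshold, that threshold is $(1-\epsilon)p_j$, and the difference is non-negative.
- If $j$ is never allocated, then $p_j$ is the last threshold. The stopping rule gives $(1-\epsilon)p_j<\epsilon d/r$, and the difference exceeds $-\epsilon d/r$.

The differences therefore sum to at least $\epsilon d-r\cdot\epsilon d/r=0$. ∎

**Proof of the optimality bound.** Let $(O_a)$ be an optimal allocation. Add the tasks of $O_a$ to $\mathcal T_a$ one at a time. By (1) and Lemma 1, adding $j$ raises $f_a$ by at most $p_j$. Monotonicity, the disjointness of the sets $O_a$ and Lemma 2 then give
$$\mathrm{OPT}\ \le\ \sum_a f_a(\mathcal T_a\cup O_a)\ \le\ V+\sum_{j\in\mathcal T}p_j\ \le\ V+\frac{V}{1-\epsilon}\ =\ \frac{2-\epsilon}{1-\epsilon}\,V.$$
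Since $\frac{1-\epsilon}{2-\epsilon}\ge\frac{1-\epsilon}2\ge\frac12-\epsilon$, Theorem 1 follows. ∎

## 4 A Worst-Case Scenario

This section is not needed for Theorem 1. It shows that the short proof loses nothing in the constant.

### 4.1 Scenario Modelling

Put $q=1-\epsilon$ and choose $s\in(q,1)$. Take $r=2n+2$ tasks, with $n$ large enough that $\epsilon/r\le q$, in the order
$$t,\ z,\ x_1,\dots,x_n,\ y_1,\dots,y_n.$$
DTTA scans in this order, and LDTTA uses it to break ties. The robots are $c$ and $a_i,b_i$ for $1\le i\le n$, with
$$f_c(X)=|X\cap\{t\}|,\qquad f_{a_i}(X)=q\min\{1,|X\cap\{x_i,y_i\}|\},\qquad f_{b_i}(X)=s\,|X\cap\{z,x_i\}|.$$
All these functions satisfy (1).

### 4.2 Results

**Proposition 1.** *For every $\epsilon\in(0,1)$, the infimum of $V/\mathrm{OPT}$ over all instances and tie-breaking rules is $(1-\epsilon)/(2-\epsilon)$, for both DTTA and LDTTA.*

**Proof.** In the scenario above $d=1$, and the only allocation at that threshold gives $t$ to $c$. In the first round at threshold $q$, every $b_i$ bids for $z$, while each $a_i$ wins $x_i$ unopposed. The remaining tasks $y_i$ then have zero gain to every robot. Hence $V=1+s+nq$.

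Giving $x_i$ to $b_i$ and $y_i$ to $a_i$ instead shows that $\mathrm{OPT}\ge1+s+n(q+s)$. As $n\to\infty$ and $s\to1$, the quotient of these two values tends to $q/(q+1)=(1-\epsilon)/(2-\epsilon)$. Theorem 1 gives the matching lower bound. ∎

## 5 Conclusions

The guarantee for DTTA and LDTTA follows from pricing each task at the last threshold it survives. Each price bounds the remaining gains of its task, and the prices sum to at most $V/(1-\epsilon)$. This proves the theorem of [12] directly for the parallel algorithms and determines their exact worst-case ratio. In particular, stopping at $\epsilon d/r$ costs nothing in the worst case.

## Appendix A Reading of the Original Pseudocode

**Bidding resumes at each threshold.** In Algorithms 1 and 2 of [12], rounds continue while the set $A$ of the latest winners is non-empty, and $A$ is not reset when the threshold drops. The accompanying text says that the robots go on to examine the remaining tasks at the new threshold, and Section 3.1 follows the text. Without this reading, only the first threshold would allocate anything. A single robot with additive task values $1,\frac12,\dots,\frac12$ would then obtain only the fraction $2/(r+1)$ of the optimum.

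**DTTA makes one pass per threshold.** Line 7 of Algorithm 1 in [12] does not specify how a qualified task is found. One pass per threshold is what Algorithm 3 and the complexity count of [12] use, and it is standard for threshold methods [1, 3, 9]. Restarting the scan in every round would violate the stated complexity. A single additive robot facing $r/2$ worthless tasks followed by $r/2$ tasks of value one would make at least $r^2/4$ evaluations. The optimality bound in Theorem 1 holds however qualified tasks are found.
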